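\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\Rbb{\mathbb{R}}
\def\Hc{\mathcal{H}}
\def\Xc{\mathcal{X}}
\def\Dc{\mathcal{D}}
\def\opt{\mathrm{opt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Explosion and Implosion Breakdown Points of\\ Robust Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust $(\nu,\mu)$-SVM is a support vector machine that discards a fraction $\mu$ of its $m$ training samples. Kanamori, Fujiwara and Takeda characterized when its solution stays bounded under $\mu m$ outliers, and they left open the breakdown point of the bias term for unbounded kernels. In this paper, we compute the largest norm of the estimated function under any number of outliers. It follows that, for every kernel and every dataset with label ratio $r\geq(\nu+\mu)/2$, the breakdown point is $r-(\nu+\mu)/2$, rounded down to a multiple of $1/m$. This value includes the bias term and can be much larger than $\mu$. We then study implosion, in which outliers drive the estimated function to zero. We find the exact number of outliers needed for universal kernels, for the linear kernel under halfspace depth conditions, and for the linear kernel with affinely independent inputs. The three answers differ, and the last rests on a sharp extremal inequality that we derive from Tverberg's theorem. In these settings, we obtain necessary and sufficient conditions on the learning parameters for avoiding both kinds of breakdown.
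\end{abstract}

\section{Introduction}

The support vector machine (SVM) learns a classifier by minimizing a regularized hinge loss over a reproducing kernel Hilbert space (RKHS)~\cite{CV}. In the variant called $\nu$-SVM~\cite{SSWB}, the parameter $\nu$ controls the fraction of margin errors, and the solution is given by the closest points of two reduced convex hulls~\cite{CB}.

The samples with the worst margins determine this solution, so a few corrupted samples can change it greatly. One remedy is to let the learner discard some samples~\cite{XCS}. Applied to $\nu$-SVM with a discarded fraction $\mu$, this gives robust $(\nu,\mu)$-SVM~\cite{KFT}, which is equivalent to a method of~\cite{TGU}.

The finite-sample breakdown point~\cite{DH} is the largest fraction of samples that can be replaced while the estimator remains bounded. Kanamori, Fujiwara and Takeda~\cite{KFT} studied it for the decision function $f+b$ of robust $(\nu,\mu)$-SVM. Let $m$ be the sample size and $r$ the proportion of the smaller class. Their main theorem states that, for $\mu<r/2$, the function $f$ stays bounded under $\mu m$ replacements if and only if
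\begin{align}\label{eq:KFT}
 \nu-\mu\leq2(r-2\mu).
\end{align}
For the bias term $b$ with an unbounded kernel, their guarantee also requires fewer than $(\nu-\mu)m/2$ outliers. They left open whether unbounded kernels have the same breakdown point as bounded ones.

Our first contribution replaces their criterion by an identity. The worst effect of $\kappa$ outliers on the norm of $f$ equals the effect of raising both $\nu$ and $\mu$ by $\kappa/m$ on the clean data. Together with a bound on $b$ that holds for all kernels, this gives the breakdown point
\begin{align}\label{eq:main}
 \varepsilon^*=\frac1m\Big\lfloor m\Big(r-\frac{\nu+\mu}{2}\Big)\Big\rfloor .
\end{align}
Criterion~\eqref{eq:KFT} is the statement $\varepsilon^*\geq\mu$, and the question on unbounded kernels has a positive answer. For example, take $m=1000$, $r=0.5$, $\nu=0.12$, $\mu=0.1$ and the linear kernel. The results of~\cite{KFT} protect $(f,b)$ against $9$ outliers, whereas the exact number is $390$.

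Our second contribution explains what is gained by discarding samples, given that \eqref{eq:main} decreases with $\mu$. Outliers can also make the classifier constant by driving $f$ to zero. We show that a solution which neither explodes nor implodes obeys an explicit error bound on the clean data, and we determine the implosion threshold in three settings. For separable data, it is about $(\nu+\mu)/2$ with the Gaussian kernel and $\mu$ with the linear kernel in low dimension. With the linear kernel in high dimension, it lies between these values and is given by a balanced partition formula.

Several earlier works are close to ours. The journal version of~\cite{KFT} is~\cite{KFTe}, and~\cite{KFTn} extends the analysis to local solutions and to regression. Our detailed comparisons refer to~\cite{KFT}, as we have not had access to the full texts of these two later papers. Breakdown to zero was identified for logistic regression by Croux, Flandre and Haesbroeck~\cite{CFH}, and we take the notion from there. Zhao, Yu and Liu~\cite{ZYL} also observed that boundedness is an inadequate criterion in classification, and proposed an angular breakdown point. More recently, You and Liu~\cite{YL} analyzed the same kind of trimmed loss in regression, and Nakayama~\cite{Nak} analyzed the hard-margin SVM with random outliers as the dimension diverges.

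Section~\ref{sec:review} recalls the learning algorithm and its dual. Section~\ref{sec:explosion} establishes~\eqref{eq:main}, and Section~\ref{sec:implosion} treats implosion and the choice of learning parameters. Examples and closing remarks are in Sections~\ref{sec:examples} and~\ref{sec:conclusion}. All proofs are collected in the Appendix.

We write $[m]=\{1,\ldots,m\}$ and $[z]_+=\max\{z,0\}$. The RKHS of a kernel $k$ on the input space $\Xc$ is $\Hc$, and its norm is $\|\cdot\|$. For a vector $\gamma$ and an index set $S$, the restriction of $\gamma$ to $S$ is $\gamma_S$. A minimum over the empty set is $+\infty$. The linear kernel always means $k(x,x')=x^Tx'$ on $\Xc=\Rbb^d$.

\section{Brief Review of Robust $(\nu,\mu)$-SVM}
\label{sec:review}

\subsection{Learning Algorithm}

A dataset is a list $D=((x_i,y_i))_{i\in[m]}$ in $\Xc\times\{+1,-1\}$, with repetitions allowed. Its smaller class has size $N=rm$. The learning parameters satisfy $0\leq\mu<\nu<1$, and $\mu m$ and $\nu m$ are integers. We put
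\begin{align*}
 p=\mu m,\qquad s=(\nu-\mu)m,\qquad h=p+\frac s2=\frac{(\nu+\mu)m}{2}.
\end{align*}
Robust $(\nu,\mu)$-SVM minimizes
\begin{align}\label{eq:primal}
 F_{D,S}(f,b,\rho)=\frac12\|f\|^2-\frac sm\rho+\frac1m\sum_{i\notin S}\big[\rho-y_i(f(x_i)+b)\big]_+
\end{align}
over $f\in\Hc$, $b,\rho\in\Rbb$, and sets $S\subset[m]$ of discarded samples with $|S|\leq p$. The decision function is $g=f+b$. The case $\mu=0$ is $\nu$-SVM.

Let $z_{(1)}\geq\cdots\geq z_{(m)}$ be the sorted negative margins $z_i=-y_ig(x_i)$. Minimizing over $\rho$ leaves the $s$ largest $z_i$ outside $S$. Minimizing also over $S$ gives the objective~\cite[Section~3.1]{KFT}
\begin{align}\label{eq:rank}
 J_D(f,b)=\frac12\|f\|^2+L_D(f,b),\qquad L_D(f,b)=\frac1m\sum_{j=p+1}^{p+s}z_{(j)}.
\end{align}

\subsection{Dual Problem}

For $S\subset[m]$ and $\gamma\in\Rbb^m$, define
\begin{align*}
 \Gamma_S(D)&=\Big\{\gamma\in[0,1]^m:\ \gamma_S=0,\ \sum_{i:y_i=+1}\gamma_i=\sum_{i:y_i=-1}\gamma_i=\frac s2\Big\},\\
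 v_D(\gamma)&=\frac1m\sum_{i=1}^m\gamma_iy_ik(\cdot,x_i).
\end{align*}
Duality for convex quadratic programs gives~\cite[Section~3.2]{KFT}
\begin{align}\label{eq:dual}
 \inf_{f,b,\rho}F_{D,S}(f,b,\rho)=-\frac12\min_{\gamma\in\Gamma_S(D)}\|v_D(\gamma)\|^2,
\end{align}
and the infimum is attained when $\Gamma_S(D)\neq\emptyset$. Keeping $s$ fixed, we define for every integer $j\geq0$
\begin{align*}
 \Delta_j(D)=\max_{|S|\leq j}\ \min_{\gamma\in\Gamma_S(D)}\|v_D(\gamma)\|.
\end{align*}
This quantity is non-decreasing in $j$, and it is finite exactly when both classes have at least $j+s/2$ samples. The optimal value of robust $(\nu,\mu)$-SVM is $-\Delta_p(D)^2/2$. The quantity studied in~\cite{KFT} is $\opt(\nu,\mu;D)=4\Delta_p(D)^2/(\nu-\mu)^2$.

Suppose that $(f,b,\rho)$ minimizes $F_{D,S}$. The derivative of $t\mapsto F_{D,S}(tf,tb,t\rho)$ vanishes at $t=1$, so
\begin{align}\label{eq:scale}
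 m\|f\|^2+\sum_{i\notin S}\big[\rho-y_ig(x_i)\big]_+=s\rho.
\end{align}
Hence $F_{D,S}(f,b,\rho)=-\|f\|^2/2$, and every optimal solution of robust $(\nu,\mu)$-SVM satisfies
\begin{align}\label{eq:norm}
 \|f\|=\Delta_p(D),\qquad \rho\geq\frac{\|f\|^2}{\nu-\mu}\geq0 .
\end{align}
For $\nu$-SVM, the automatic non-negativity of $\rho$ was noted in~\cite{CB}.

From now on, $D$ is the clean dataset, and \emph{we assume $N\geq h$}, that is, $\nu+\mu\leq2r$. This says only that the problem has a solution for $D$.

\section{Breakdown Point for Arbitrary Kernels}
\label{sec:explosion}

\subsection{Worst-Case Contamination}

Let $\Dc_\kappa$ consist of the datasets $D'=((x_i',y_i'))_{i\in[m]}$ that differ from $D$ in at most $\kappa$ positions. The breakdown point $\varepsilon^*$ is the largest $\kappa/m$ such that the estimator exists and is uniformly bounded on $\Dc_\kappa$. As in~\cite{KFT}, an objective that is unbounded below counts as breakdown.

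\begin{theorem}\label{thm:shift}
For every kernel and every $\kappa\in\{0,\ldots,m\}$,
\begin{align*}
 \max_{D'\in\Dc_\kappa}\Delta_p(D')=\Delta_{p+\kappa}(D).
\end{align*}
This value is finite if and only if $\kappa\leq N-h$. In that case, the identity reads
\begin{align*}
 \max_{D'\in\Dc_\kappa}\opt(\nu,\mu;D')=\opt\Big(\nu+\frac\kappa m,\ \mu+\frac\kappa m;\ D\Big).
\end{align*}
\end{theorem}

See Appendix~\ref{app:shift} for the proof. For $\kappa=p$, the condition $\kappa\leq N-h$ is~\eqref{eq:KFT}, so Theorem~1 of~\cite{KFT} is the finiteness assertion at one value of $\kappa$.

By~\eqref{eq:norm}, the breakdown point of $f$ is given by~\eqref{eq:main}. This corrects the conclusion in~\cite[Section~4.1]{KFT} that it equals $\mu$ whenever~\eqref{eq:KFT} holds. The upper bound used there is proved for one specially chosen dataset, with $r=2\mu+1/m$. For a given dataset, $\varepsilon^*=\mu$ holds only when $0\leq N-h-p<1$.

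\subsection{Bias Term and Local Solutions}

Let $K=\max_{i\in[m]}\sqrt{k(x_i,x_i)}$. This constant involves only the clean inputs.

\begin{theorem}\label{thm:bias}
Let the kernel be arbitrary, let $\kappa\leq N-h$, and let $f$ be the function part of any optimal solution for $D'\in\Dc_\kappa$. Then there is $b$ such that $(f,b)$ is optimal and
\begin{align}\label{eq:bias}
 |b|\leq\max_{i\in[m]}|f(x_i)|\leq K\Delta_{p+\kappa}(D)\leq(\nu-\mu)K^2.
\end{align}
If $\kappa<N-h$, every optimal pair $(f,b)$ satisfies~\eqref{eq:bias}.
\end{theorem}

Appendix~\ref{app:bias} contains the proof. Suppose that ties in $b$ are resolved in favor of the least absolute value. Then Theorems~\ref{thm:shift} and~\ref{thm:bias} show that \emph{the breakdown point of $(f,b)$ is exactly~\eqref{eq:main}, whether or not the kernel is bounded}. The tie-breaking rule matters only at $\kappa=N-h$. Some rule is needed there even for $\mu=0$, because the optimal values of $b$ form an unbounded interval when a class has exactly $s/2$ samples.

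The problem is non-convex for $\mu>0$, so it is useful to have bounds that do not require global optimality, as emphasized in~\cite{KFTn}. Consider the condition
\begin{align}\label{eq:adm}
 \|f\|^2+L_{D'}(f,b)\leq0.
\end{align}

\begin{theorem}\label{thm:local}
Let the kernel be arbitrary, let $\kappa<N-h$, and let $D'\in\Dc_\kappa$. Condition~\eqref{eq:adm} holds at every local minimizer of $J_{D'}$, at every minimizer of $F_{D',S}$ for a fixed $S$ with $|S|\leq p$, and after every step of the difference-of-convex (DC) algorithm of~\cite{KFT}. It implies
\begin{align*}
 \|f\|\leq\Delta_{p+\kappa}(D),\qquad
 |b|\leq K\|f\|\max\Big\{1,\ \frac{s}{2(N-h-\kappa)}\Big\}.
\end{align*}
\end{theorem}

This is proved in Appendix~\ref{app:local}.

\section{Implosion of Robust $(\nu,\mu)$-SVM}
\label{sec:implosion}

\subsection{Two-Sided Breakdown Point}

A bounded solution carries no information about the inputs if $f=0$. If $f\neq0$, the margin error property of $\nu$-SVM~\cite{SSWB} yields a guarantee on the clean data.

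\begin{theorem}\label{thm:info}
Let $g=f+b$ be optimal for some $D'\in\Dc_\kappa$, with $f\neq0$. Then
\begin{align*}
 \frac{y_ig(x_i)}{\|f\|}\geq\frac{\Delta_p(D')}{\nu-\mu}>0
\end{align*}
holds for all samples of $D$, with at most $h+\kappa$ exceptions in each class and at most $\nu m+\kappa$ exceptions in total.
\end{theorem}

The short proof is in Appendix~\ref{app:info}. A uniform lower bound on $\Delta_p(D')$ thus gives a uniform geometric margin. We define the \emph{implosion number}
\begin{align*}
 \kappa_0=\min\Big\{\kappa:\ \inf_{D'\in\Dc_\kappa}\Delta_p(D')=0\Big\}.
\end{align*}
When $\kappa_0\geq1$, the \emph{two-sided breakdown point} $\varepsilon^{**}$ is the largest $\kappa/m$ such that, on $\Dc_\kappa$, the estimator is bounded and $\|f\|$ is bounded away from zero. By Section~\ref{sec:explosion},
\begin{align}\label{eq:two}
 \varepsilon^{**}=\frac1m\min\{N-\lceil h\rceil,\ \kappa_0-1\}.
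\end{align}

\subsection{Evaluation of the Implosion Number}

Two integers describe the overlap of the clean classes. The first is
\begin{align*}
 p_0=\min\{j\geq0:\Delta_j(D)>0\},
\end{align*}
the number of deletions needed to make the reduced convex hulls disjoint. It is zero if some $f+b$ separates the classes strictly. The second is the maximum number $c$ of disjoint \emph{conflicts} in $D$, where a conflict is a pair of samples with equal inputs and opposite labels.

We call the kernel \emph{universal} if $\Xc$ is a locally compact metric space and $\Hc$ is a dense subspace of $C_0(\Xc)$ in the supremum norm. The Gaussian kernel on $\Rbb^d$ is an example~\cite{SFL}.

\begin{theorem}\label{thm:universal}
For every kernel,
\begin{align}\label{eq:general}
 [\,p+1-p_0\,]_+\leq\kappa_0\leq[\,\lceil h\rceil-c\,]_+ .
\end{align}
For a universal kernel, the upper bound is an equality for every dataset.
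\end{theorem}

See Appendix~\ref{app:universal} for the proof. The lower bound is attained by the linear kernel in low dimension. Recall that the halfspace depth~\cite{Tuk} of $u\in\Rbb^d$ in a class is the least number of inputs of that class lying in a closed halfspace that contains $u$.

\begin{theorem}\label{thm:deep}
Consider the linear kernel. Suppose that, for each class of $D$, some point of $\Rbb^d$ has depth at least $h+p+1$ in that class.
\begin{description}
 \item[{\rm (i)}] We have $\kappa_0\leq p+1$. If $p_0=0$, then $\kappa_0=p+1$ and $\varepsilon^{**}=\mu$.
 \item[{\rm (ii)}] If, in addition, at least $p$ samples have depth at least $h$ in their own class, then
 \begin{align*}
  \min_{D'\in\Dc_\kappa}\Delta_p(D')=\Delta_{p-\kappa}(D)\qquad(0\leq\kappa\leq p),
 \end{align*}
 and $\kappa_0=[\,p+1-p_0\,]_+$.
\end{description}
\end{theorem}

Appendix~\ref{app:deep} contains the proof. By the centerpoint theorem~\cite{Mat}, any $n$ points of $\Rbb^d$ admit a point of depth at least $n/(d+1)$. Hence (i) applies to every dataset with $N\geq(d+1)(h+p+1)$. Part (i) gives a precise sense in which $\mu$ is the breakdown point, and part (ii) is the lower counterpart of Theorem~\ref{thm:shift}.

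When $d\geq m-1$, generic inputs are affinely independent, and neither bound in~\eqref{eq:general} need be attained. For an integer $\kappa>p$, put
\begin{align*}
 M_\kappa&=\min\{N+\kappa,\ \lfloor m/2\rfloor\},\qquad q_\kappa=\lfloor M_\kappa/\kappa\rfloor,\\
 T_\kappa&=\max\{M_\kappa-(q_\kappa+1)p,\ q_\kappa(\kappa-p)\}.
\end{align*}
If $M_\kappa$ is split into $\kappa$ integer parts as evenly as possible, then $T_\kappa$ is what remains after the $p$ largest parts are removed. Indeed, $e=M_\kappa-q_\kappa\kappa$ parts equal $q_\kappa+1$ and the others equal $q_\kappa$. The remaining total is the first entry of the maximum if $p\leq e$ and the second if $p\geq e$, and the first entry minus the second is $e-p$. Define
\begin{align*}
 \kappa_1=\min\{\kappa>p:\ T_\kappa\geq s/2\}.
\end{align*}
At $\kappa=\lceil h\rceil\leq N$ we have $q_\kappa\geq1$ and $T_\kappa\geq\kappa-p\geq s/2$. Thus $\kappa_1\leq\lceil h\rceil$.

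\begin{theorem}\label{thm:high}
\leavevmode
\begin{description}
 \item[{\rm (i)}] For any kernel such that $k(\cdot,x_1),\ldots,k(\cdot,x_m)$ are affinely independent, $\kappa_0\geq\kappa_1$.
 \item[{\rm (ii)}] For the linear kernel and any dataset, $\kappa_0\leq\kappa_1$.
\end{description}
In particular, $\kappa_0=\kappa_1$ for the linear kernel with affinely independent inputs.
\end{theorem}

This is proved in Appendix~\ref{app:high}. For balanced classes, we have $T_\kappa\leq(1-p/\kappa)m/2$, with equality when $\kappa$ divides $m/2$. Therefore
\begin{align*}
 \kappa_1\geq\frac{\mu m}{1-\nu+\mu}\qquad(r=1/2),
\end{align*}
with equality when the right-hand side is a positive integer dividing $m/2$. In high dimension, the method can thus withstand more outliers than it discards, even when they are placed arbitrarily far away.

\subsection{Choice of Learning Parameters}

Suppose that we wish to avoid both explosion and implosion under $\kappa$ outliers. The preceding theorems give the following necessary and sufficient conditions.
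\begin{description}
 \item[Universal kernel:] $\kappa+c<h\leq N-\kappa$.
 \item[Linear kernel, under the conditions of Theorem~\ref{thm:deep}(ii):] $\kappa+p_0\leq p$. The inequality $h\leq N-\kappa$ then holds automatically.
 \item[Linear kernel, affinely independent inputs:] $\kappa<\kappa_1$ and $h\leq N-\kappa$.
\end{description}
For a universal kernel, only $\nu+\mu$ matters. The convex $\nu$-SVM with parameter $\nu+\mu<1$ therefore has the same two breakdown points as robust $(\nu,\mu)$-SVM. For the linear kernel, discarding is essential: if $\mu=0$, then $\kappa_1=1$, and one outlier suffices to make $f=0$.

By~\eqref{eq:two} and~\eqref{eq:general}, no kernel and no choice of parameters gives $\varepsilon^{**}>\lfloor(N-1)/2\rfloor/m$. This value is attained by a universal kernel with $c=0$ and $\nu+\mu=r$. It is consistent with the limit of half a class that was found for linear classifiers, under a different criterion, in~\cite{PWL}.

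\section{Numerical Examples}
\label{sec:examples}

Table~\ref{tab} evaluates our formulas for $m=1000$ and $r=1/2$. The second column is the number of outliers against which Theorems~1 and~3 of~\cite{KFT} protect $(f,b)$ for an unbounded kernel, and the third is the exact number. The last three columns give $\kappa_0$ in the following cases:
\begin{description}
 \item[{\rm (A)}] the Gaussian kernel with distinct inputs;
 \item[{\rm (B)}] the linear kernel with affinely independent inputs;
 \item[{\rm (C)}] the linear kernel with strictly separable classes, each centrally symmetric, so that its center has depth at least $250$.
\end{description}

\begin{table}[ht]
\centering
\caption{Numbers of outliers for $m=1000$ and $r=1/2$. The dash marks a case in which depth $250$ is too small for Theorem~\ref{thm:deep}.}
\label{tab}
\medskip
\begin{tabular}{c|cc|ccc}
 $(\nu,\mu)$ & bound in \cite{KFT} & $m\varepsilon^*$ & (A) & (B) & (C)\\ \hline
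 $(0.12,\,0.10)$ & 9 & 390 & 110 & 103 & 101\\
 $(0.30,\,0.05)$ & 50 & 325 & 175 & 68 & 51\\
 $(0.55,\,0.05)$ & 50 & 200 & 300 & 100 & --\\
 $(0.40,\,0)$ & 0 & 300 & 200 & 1 & 1
\end{tabular}
\end{table}

\section{Concluding Remarks}
\label{sec:conclusion}

The breakdown point of robust $(\nu,\mu)$-SVM, including its bias term, depends only on the class sizes and on $\nu+\mu$. The kernel and the geometry of the data enter through implosion, for which we obtained three exact formulas. Two questions remain. For the linear kernel outside the settings of Theorems~\ref{thm:deep} and~\ref{thm:high}(i), we have only the bounds in~\eqref{eq:general} and $\kappa_0\leq\kappa_1$. Also, our implosion results concern global optima, and a local method may implode with fewer outliers.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:compare}
If two datasets $D_1$ and $D_2$ differ in at most $\kappa$ positions, then $\Delta_j(D_1)\leq\Delta_{j+\kappa}(D_2)$ for all $j\geq0$.
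\end{lemma}

\begin{proof}
Let $O$ be the set of positions where they differ, and let $|S|\leq j$. Then $\Gamma_{S\cup O}(D_2)=\Gamma_{S\cup O}(D_1)\subset\Gamma_S(D_1)$, and $v_{D_1}=v_{D_2}$ on the first of these sets. Hence
\begin{align*}
 \min_{\Gamma_S(D_1)}\|v_{D_1}\|\leq\min_{\Gamma_{S\cup O}(D_2)}\|v_{D_2}\|\leq\Delta_{j+\kappa}(D_2).
\end{align*}
Taking the maximum over $S$ proves the claim.
\end{proof}

The next lemma is a classwise form of the margin error property in~\cite{SSWB}.

\begin{lemma}\label{lem:count}
Let $(f,b,\rho,S)$ be optimal for a dataset $D'$. In each class, at most $s/2$ indices $i\notin S$ satisfy $y_i'g(x_i')<\rho$. By changing only $(b,\rho)$, one obtains an optimal solution for which both counts are strictly less than $s/2$.
\end{lemma}

We call an optimal solution with the latter property \emph{reduced}.

\begin{proof}
In the variables $\rho_+=\rho-b$ and $\rho_-=\rho+b$, the objective is $\frac12\|f\|^2+\frac1m(\psi_+(\rho_+)+\psi_-(\rho_-))$, where
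\begin{align*}
 \psi_\pm(t)=-\frac s2t+\sum_{i\notin S:\,y_i'=\pm1}[t-y_i'f(x_i')]_+ .
\end{align*}
Thus $\rho_\pm$ minimizes $\psi_\pm$. The left derivative of $\psi_\pm$ at $\rho_\pm$ is the count in the statement minus $s/2$, and it is non-positive. The function $\psi_\pm$ is convex and piecewise linear, and it tends to $+\infty$ as $t\to-\infty$. It therefore has a least minimizer, where its left derivative is negative. Take $\rho_\pm$ to be these least minimizers.
\end{proof}

A \emph{block of weight $t\geq1$} in $D'$ is a set $B$ of $t$ positive and $t$ negative indices such that $\sum_{i\in B}y_i'k(\cdot,x_i')=0$.

\begin{lemma}\label{lem:block}
Suppose that $D'$ has disjoint blocks whose total weight remains at least $s/2$ whenever at most $p$ of them are removed. Then $\Delta_p(D')=0$.
\end{lemma}

\begin{proof}
A set $S$ with $|S|\leq p$ meets at most $p$ blocks. Let $t\geq s/2$ be the total weight of the others. Put $\gamma_i=s/(2t)$ on their union and $\gamma_i=0$ elsewhere. Then $\gamma\in\Gamma_S(D')$ and $v_{D'}(\gamma)=0$.
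\end{proof}

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:shift}}
\label{app:shift}

\begin{proof}
Lemma~\ref{lem:compare} gives $\Delta_p(D')\leq\Delta_{p+\kappa}(D)$ for all $D'\in\Dc_\kappa$. The right-hand side is finite exactly when $N\geq p+\kappa+s/2=h+\kappa$. It remains to show that the bound is attained.

If $\kappa>N-h$, flip $\min\{\kappa,N\}$ labels of the smaller class. Fewer than $h$ samples remain in that class, so $\Delta_p(D')=\infty$.

If $\kappa\leq N-h$, then
\begin{align}\label{eq:room}
 p+s\leq2h\leq2N-2\kappa\leq m-\kappa .
\end{align}
Let $(f,b)$ be optimal for $D$ with parameters $(\nu+\kappa/m,\mu+\kappa/m)$, and let $z_{(j)}$ be its sorted negative margins on $D$. Form $D'$ by replacing the $\kappa$ samples with the largest negative margins by copies of a sample with the smallest one. The sorted negative margins on $D'$ satisfy $z'_{(j)}=z_{(j+\kappa)}$ for $j\leq m-\kappa$. By~\eqref{eq:rank} and~\eqref{eq:room},
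\begin{align*}
 -\frac12\Delta_p(D')^2\leq J_{D'}(f,b)=\frac12\|f\|^2+\frac1m\sum_{j=p+\kappa+1}^{p+\kappa+s}z_{(j)}=-\frac12\Delta_{p+\kappa}(D)^2 .
\end{align*}
Hence $\Delta_p(D')\geq\Delta_{p+\kappa}(D)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}
\label{app:bias}

\begin{proof}
Take a reduced optimal solution $(f,b,\rho,S)$ with the given $f$. Each class of $D'$ has at least $N-\kappa-p\geq s/2$ indices that are unchanged from $D$ and lie outside $S$. By Lemma~\ref{lem:count}, one of these indices in each class has margin at least $\rho$. Since $\rho\geq0$ by~\eqref{eq:norm}, there are clean inputs $x_i$ and $x_j$ such that
\begin{align*}
 f(x_i)+b\geq0\geq f(x_j)+b .
\end{align*}
This gives the first inequality in~\eqref{eq:bias}. If $\kappa<N-h$, each class has more than $s/2$ unchanged indices outside $S$, so the argument applies to every optimal solution.

The second inequality follows from $|f(x_i)|\leq K\|f\|$, \eqref{eq:norm} and Theorem~\ref{thm:shift}. The third holds because $\Delta_{p+\kappa}(D)$ is finite and $\|v_D(\gamma)\|\leq sK/m$ on every $\Gamma_S(D)$.
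\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}
\label{app:local}

\begin{proof}
Let $z_i'$ denote the negative margins on $D'$. In each of the three cases, $(f,b)$ locally minimizes $\frac12\|f\|^2+\widetilde L(f,b)$ for a positively homogeneous function $\widetilde L\geq L_{D'}$. In the first case, $\widetilde L=L_{D'}$. In the second, $m\widetilde L$ is the sum of the $s$ largest $z_i'$ with $i\notin S$. For a DC step~\cite[Appendix~A]{KFT}, eliminating $\rho$ gives
\begin{align*}
 m\widetilde L=\sum_{j=1}^{p+s}z'_{(j)}-\sum_{i\in S}z_i',
\end{align*}
where $S$ is the set of $p$ indices selected from the previous iterate. Differentiating along $(tf,tb)$ at $t=1$ gives $\|f\|^2+\widetilde L(f,b)=0$, and~\eqref{eq:adm} follows.

Now assume~\eqref{eq:adm}. Then $-\Delta_p(D')^2/2\leq J_{D'}(f,b)\leq-\|f\|^2/2$, so Theorem~\ref{thm:shift} bounds $\|f\|$ as stated.

Put $R=K\|f\|$ and $a=\min\{N-\kappa,\,p+s\}$, so that $a>h>p$. Every unchanged sample has $z_i'\geq-|b|-R$. In one of the two classes, every unchanged sample has $z_i'\geq|b|-R$. Using~\eqref{eq:room}, we get $z'_{(j)}\geq|b|-R$ for $j\leq a$ and $z'_{(j)}\geq-|b|-R$ for $j\leq p+s$. Therefore
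\begin{align*}
 0\geq mL_{D'}(f,b)&\geq(a-p)(|b|-R)-(p+s-a)(|b|+R)\\
 &=2(a-h)|b|-sR .
\end{align*}
Since $a-h=\min\{N-h-\kappa,\,s/2\}$, the bound on $|b|$ follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:info}}
\label{app:info}

\begin{proof}
Extend $(f,b)$ to an optimal solution $(f,b,\rho,S)$. By~\eqref{eq:norm}, the stated inequality holds whenever $y_ig(x_i)\geq\rho$. Any other index was replaced, or belongs to $S$, or is among the at most $s/2$ indices per class counted in Lemma~\ref{lem:count}. This gives at most $\kappa+p+s/2$ exceptions per class and $\kappa+p+s$ in total.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}
\label{app:universal}

\begin{proof}
For $\kappa\leq p$ and $D'\in\Dc_\kappa$, Lemma~\ref{lem:compare} gives
\begin{align}\label{eq:lower}
 \Delta_p(D')\geq\Delta_{p-\kappa}(D).
\end{align}
The right-hand side is positive if $\kappa\leq p-p_0$. This proves the lower bound in~\eqref{eq:general}.

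For the upper bound, start with $c$ disjoint conflicts. Since $N\geq\lceil h\rceil$, we can choose $[\lceil h\rceil-c]_+$ further disjoint pairs with opposite labels. In each pair, replace the positive input by the negative one. There are now at least $\lceil h\rceil$ disjoint blocks of weight one, and Lemma~\ref{lem:block} gives $\Delta_p(D')=0$.

Finally, let the kernel be universal and let $0\leq\kappa<\lceil h\rceil-c$. Then $\kappa+c<h$, so $e=[\kappa+c-p]_+$ is less than $s/2$. Choose $\delta\in(0,1)$ so small that
\begin{align*}
 \theta=\frac{(s-e)(1-\delta)-e}{m}>0 .
\end{align*}
Assign to each distinct input of $D$ its majority label, resolving ties arbitrarily. Exactly $c$ samples disagree with this assignment. There is $\varphi_0\in C_0(\Xc)$ with $|\varphi_0|\leq1$ that takes the assigned values at these finitely many inputs. Choose $\varphi\in\Hc$ within $\delta/2$ of $(1-\delta/2)\varphi_0$ in the supremum norm. Then $|\varphi|\leq1$ on $\Xc$, and $y_i\varphi(x_i)\geq1-\delta$ for all but $c$ samples.

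On any $D'\in\Dc_\kappa$, all negative margins of $\varphi$ are at most $1$, and all but at most $\kappa+c$ of them are at most $-(1-\delta)$. Hence $L_{D'}(\varphi,0)\leq-\theta$, and
\begin{align*}
 -\frac12\Delta_p(D')^2\leq\inf_{t>0}J_{D'}(t\varphi,0)\leq-\frac{\theta^2}{2\|\varphi\|^2}.
\end{align*}
Thus $\Delta_p(D')\geq\theta/\|\varphi\|$ uniformly on $\Dc_\kappa$, and $\kappa<\kappa_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}
\label{app:deep}

\begin{proof}
Let $u_{+1}$ and $u_{-1}$ have depth at least $h+p+1$ in the positive and negative classes, respectively. Given $O\subset[m]$ with $|O|=\kappa\leq p+1$, define $D'$ by keeping all labels and replacing the inputs in $O$ by
\begin{align*}
 x_i'=u_{-y_i}-y_is\,(u_{+1}-u_{-1}).
\end{align*}
The class sizes are unchanged, so $D'$ has a reduced optimal solution $(f,b,\rho,S)$. We claim that
\begin{align}\label{eq:forced}
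 f\neq0\ \Longrightarrow\ O\subset S .
\end{align}

Suppose that $f\neq0$, so that $\rho>0$. Each class of $D'$ has fewer than $p+s/2=h$ samples with margin below $\rho$. Each class of $D$ therefore has fewer than $h+\kappa$ such samples. If $g(u_{+1})<\rho$, the closed halfspace $\{x:g(x)\leq g(u_{+1})\}$ would contain $u_{+1}$ and fewer than $h+p+1$ positive inputs of $D$, contrary to the choice of $u_{+1}$. Thus $g(u_{+1})\geq\rho$, and likewise $g(u_{-1})\leq-\rho$. Since $g$ is affine, every $i\in O$ satisfies
\begin{align*}
 y_ig(x_i')=y_ig(u_{-y_i})-s\big(g(u_{+1})-g(u_{-1})\big)\leq-(2s+1)\rho .
\end{align*}
Its hinge loss exceeds $s\rho$, so~\eqref{eq:scale}, applied to $D'$, forces $i\in S$. This proves~\eqref{eq:forced}.

(i) For $\kappa=p+1$, the inclusion $O\subset S$ is impossible. Hence $f=0$ and $\kappa_0\leq p+1$. If $p_0=0$, equality follows from~\eqref{eq:general}. The depth assumption implies $N\geq h+p+1$, so~\eqref{eq:two} gives $\varepsilon^{**}=\mu$.

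(ii) Let $\kappa\leq p$, and let $O$ consist of samples with depth at least $h$ in their own class. By~\eqref{eq:lower}, it suffices to prove $\Delta_p(D')\leq\Delta_{p-\kappa}(D)$. This is clear if $f=0$. Otherwise $O\subset S$, so $D$ and $D'$ agree outside $S$. Each class of $D$ then has fewer than $|S|+s/2\leq h$ samples with margin below $\rho$. The halfspace argument above, applied to $x_i$, shows that $y_ig(x_i)\geq\rho$ for $i\in O$. These samples have zero hinge loss, and hence
\begin{align*}
 -\frac12\Delta_{p-\kappa}(D)^2\leq F_{D,S\setminus O}(f,b,\rho)=F_{D',S}(f,b,\rho)=-\frac12\Delta_p(D')^2 .
\end{align*}
This proves the identity. Its right-hand side $\Delta_{p-\kappa}(D)$ vanishes exactly when $p-\kappa<p_0$. Together with (i), this gives the formula for $\kappa_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}
\label{app:high}

We use two classical results; see~\cite{Mat}. Tverberg's theorem~\cite{Tve} states that any family of at least $q(n+1)+1$ points in an $n$-dimensional real affine space, with repetitions allowed, can be partitioned into $q+1$ subfamilies whose convex hulls have a common point. Carath\'eodory's theorem states that a point in the convex hull of a finite family is a convex combination, with positive coefficients, of an affinely independent subfamily.

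\begin{lemma}\label{lem:tverberg}
Let $I$ be a finite set, let $\kappa\geq p\geq0$ and $q\geq0$ be integers, and let $V\subset\Rbb^I$ be a subspace with $\dim V\leq\kappa$. There is $S\subset I$ with $|S|\leq p$ such that every $\gamma\in V\cap[0,1]^I$ with $\gamma_S=0$ satisfies
\begin{align}\label{eq:turan}
 \sum_{i\in I}\gamma_i\leq\max\{\,|I|-(q+1)p,\ q(\kappa-p)\,\}.
\end{align}
\end{lemma}

For $\kappa\geq1$ and $q=\lfloor|I|/\kappa\rfloor$, the bound is sharp. It is attained when $V$ is spanned by the indicators of a partition of $I$ into $\kappa$ parts of sizes as equal as possible.

\begin{proof}[Proof of Lemma~\ref{lem:tverberg}]
We argue by induction on $|I|+q$, simultaneously for all $\kappa$, $p$ and $V$. The claim is trivial if $I=\emptyset$ or $p=0$. If $q=0$, any $S$ of size $\min\{p,|I|\}$ works. Assume from now on that $I\neq\emptyset$ and $p,q\geq1$.

If $|I|\leq q\kappa$, apply the induction hypothesis with $q-1$. It gives the bound
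\begin{align*}
 \max\{|I|-qp,\ (q-1)(\kappa-p)\}\leq q(\kappa-p).
\end{align*}
If some coordinate vanishes on all of $V\cap[0,1]^I$, delete it and apply the induction hypothesis to the projection of $V$. We may therefore assume that $|I|\geq q\kappa+1$ and, by averaging, that $V$ contains a vector $\gamma^0$ with all entries positive.

Let $a_i\in V^*$ be the functional $a_i(\gamma)=\gamma_i$. The points $a_i/\gamma_i^0$ lie in the affine space $\{a\in V^*:a(\gamma^0)=1\}$. This space has dimension at most $\kappa-1$ and does not contain the origin, so affinely independent points in it are linearly independent. By the theorems of Tverberg and Carath\'eodory, there are disjoint non-empty sets $A_0,\ldots,A_q\subset I$, numbers $\beta_i>0$ for $i\in A=\bigcup_lA_l$, and $\lambda\in V^*$ such that
\begin{align}\label{eq:common}
 \sum_{i\in A_l}\beta_i\gamma_i=\lambda(\gamma)\qquad(\gamma\in V,\ l=0,\ldots,q),
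\end{align}
and each family $(a_i)_{i\in A_l}$ is linearly independent. Number the sets so that $e=|A_0|$ is the least of their sizes.

\emph{Case 1: $e\leq p$.}
The subspace $V'=\{\gamma\in V:\gamma_{A_0}=0\}$ has dimension at most $\kappa-e$. By~\eqref{eq:common}, each non-negative $\gamma\in V'$ vanishes on all of $A$. Apply the induction hypothesis to the projection of $V'$ to $\Rbb^{I\setminus A}$, with parameters $\kappa-e$, $p-e$ and $q$. It yields a set $S'$, and we put $S=A_0\cup S'$. For $\gamma\in V\cap[0,1]^I$ with $\gamma_S=0$, we get
\begin{align*}
 \sum_{i\in I}\gamma_i\leq\max\{\,|I|-|A|-(q+1)(p-e),\ q(\kappa-p)\,\}.
\end{align*}
Since $|A|\geq(q+1)e$, this implies~\eqref{eq:turan}.

\emph{Case 2: $e>p$.}
Let $S_l\subset A_l$ index the $p$ largest weights $\beta_i$ in $A_l$, and put $\tau_l=\sum_{i\in A_l\setminus S_l}\beta_i$. Choose $l^*$ minimizing $\tau_l$, and let $S=S_{l^*}$. Take $\gamma\in V\cap[0,1]^I$ with $\gamma_S=0$. Then $\lambda(\gamma)\leq\tau_{l^*}\leq\tau_l$ for every $l$, so~\eqref{eq:common} gives
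\begin{align*}
 \sum_{i\in A_l}\beta_i(1-\gamma_i)\geq\sum_{i\in S_l}\beta_i .
\end{align*}
Let $\theta_l=\min_{i\in S_l}\beta_i>0$. The difference $\beta_i-\theta_l$ is non-negative on $S_l$ and non-positive on $A_l\setminus S_l$. Hence
\begin{align*}
 \sum_{i\in A_l}(\beta_i-\theta_l)(1-\gamma_i)\leq\sum_{i\in S_l}(\beta_i-\theta_l).
\end{align*}
Subtracting and dividing by $\theta_l$, we obtain $\sum_{i\in A_l}(1-\gamma_i)\geq p$. Summing over the $q+1$ disjoint sets gives $\sum_{i\in I}\gamma_i\leq|I|-(q+1)p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
(i) Suppose that $D^n\in\Dc_\kappa$ and $\Delta_p(D^n)\to0$. We show that $\kappa\geq\kappa_1$. The outlying inputs are not assumed to converge or to be bounded.

Passing to a subsequence, we may assume that all $\Delta_p(D^n)$ are finite, that all $D^n$ have the same labels $y'$, and that they agree with $D$ outside a fixed set $O$ with $|O|\leq\kappa$. For $|S|\leq p$, the set $\Gamma_S=\Gamma_S(D^n)$ is then non-empty, compact and independent of $n$. Choose $\gamma^{S,n}\in\Gamma_S$ with $\|v_{D^n}(\gamma^{S,n})\|\leq\Delta_p(D^n)$. Along a further subsequence, $\gamma^{S,n}\to\gamma^S\in\Gamma_S$ for each of the finitely many sets $S$. Let $V$ be the span of the vectors $\gamma^S$.

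We claim that $\dim V\leq\kappa$. Otherwise, some $\gamma^{S_0},\ldots,\gamma^{S_\kappa}$ are linearly independent. Since $|O|\leq\kappa$, there is for each $n$ a unit vector $\alpha^n\in\Rbb^{\kappa+1}$ such that $\delta^n=\sum_l\alpha_l^n\gamma^{S_l,n}$ vanishes on $O$. Along a subsequence, $\alpha^n$ converges to a unit vector $\alpha$. Then $\delta^n\to\delta=\sum_l\alpha_l\gamma^{S_l}\neq0$, and $\delta_O=0$. Moreover,
\begin{align*}
 v_D(\delta^n)=v_{D^n}(\delta^n)=\sum_l\alpha_l^nv_{D^n}(\gamma^{S_l,n})\longrightarrow0 .
\end{align*}
Thus $\sum_i\delta_iy_ik(\cdot,x_i)=0$. Also $\sum_i\delta_iy_i=\sum_i\delta_iy_i'=0$, because each $\gamma^S$ has equal sums on the two classes. This contradicts affine independence and proves the claim.

If $\kappa\leq p$, there is a set $S$ of at most $p$ coordinates such that restriction to $S$ is injective on $V$. Then $\gamma^S=0$, which is impossible since its entries sum to $s$. Hence $\kappa>p$.

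Let $I$ be the smaller class under the labels $y'$. Its size is at most $\lfloor m/2\rfloor$ and at most $N+\kappa$, so $|I|\leq M_\kappa$. Apply Lemma~\ref{lem:tverberg} to the projection of $V$ to $\Rbb^I$, with $q=q_\kappa$. For the resulting set $S$,
\begin{align*}
 \frac s2=\sum_{i\in I}\gamma_i^S\leq T_\kappa .
\end{align*}
Therefore $\kappa\geq\kappa_1$.

(ii) Put $\kappa=\kappa_1$ and $M=M_\kappa$, so that $\kappa\leq\lceil h\rceil\leq N\leq M$. By symmetry, assume that the negative class has size $N$. Flip $M-N\leq\kappa$ positive labels. There are now $M$ negative labels and at least $M$ positive ones. Choose a set $O$ of $\kappa$ negative indices that includes all flipped indices.

Partition the negative indices into $\kappa$ groups of sizes as equal as possible, with exactly one member of $O$ in each group. Add to each group as many positive indices as it has negative ones, using no index twice. Call the resulting sets $B_1,\ldots,B_\kappa$. In each $B_l$, choose the input at its unique member of $O$ so that
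\begin{align*}
 \sum_{i\in B_l}y_i'x_i'=0,
\end{align*}
and leave all other inputs unchanged. The resulting $D'$ differs from $D$ only on $O$. The sets $B_l$ are disjoint blocks, and removing at most $p$ of them leaves total weight at least $T_\kappa\geq s/2$. Lemma~\ref{lem:block} gives $\Delta_p(D')=0$, so $\kappa_0\leq\kappa_1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CV}
C.~Cortes and V.~Vapnik.
Support-vector networks.
\emph{Machine Learning}, 20:273--297, 1995.

\bibitem{CB}
D.~J. Crisp and C.~J.~C. Burges.
A geometric interpretation of $\nu$-SVM classifiers.
In \emph{Advances in Neural Information Processing Systems 12}, 2000.

\bibitem{CFH}
C.~Croux, C.~Flandre, and G.~Haesbroeck.
The breakdown behavior of the maximum likelihood estimator in the logistic regression model.
\emph{Statistics \& Probability Letters}, 60:377--386, 2002.

\bibitem{DH}
D.~L. Donoho and P.~J. Huber.
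The notion of breakdown point.
In \emph{A Festschrift for Erich L. Lehmann}, pages 157--184. Wadsworth, 1983.

\bibitem{KFT}
T.~Kanamori, S.~Fujiwara, and A.~Takeda.
Breakdown point of robust support vector machine.
arXiv:1409.0934, 2014.

\bibitem{KFTe}
T.~Kanamori, S.~Fujiwara, and A.~Takeda.
Breakdown point of robust support vector machines.
\emph{Entropy}, 19(2):83, 2017.

\bibitem{KFTn}
T.~Kanamori, S.~Fujiwara, and A.~Takeda.
Robustness of learning algorithms using hinge loss with outlier indicators.
\emph{Neural Networks}, 94:173--191, 2017.

\bibitem{Mat}
J.~Matou\v{s}ek.
\emph{Lectures on Discrete Geometry}.
Springer, 2002.

\bibitem{Nak}
Y.~Nakayama.
Outliers and the hard-margin linear SVM in high-dimension, low-sample-size settings.
arXiv:2611.13869, 2026.

\bibitem{PWL}
S.~Park, J.~Weimer, and I.~Lee.
Resilient linear classification: an approach to deal with attacks on training data.
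arXiv:1708.03366, 2017.

\bibitem{SSWB}
B.~Sch\"olkopf, A.~J. Smola, R.~C. Williamson, and P.~L. Bartlett.
New support vector algorithms.
\emph{Neural Computation}, 12:1207--1245, 2000.

\bibitem{SFL}
B.~K. Sriperumbudur, K.~Fukumizu, and G.~R.~G. Lanckriet.
Universality, characteristic kernels and RKHS embedding of measures.
\emph{Journal of Machine Learning Research}, 12:2389--2410, 2011.

\bibitem{TGU}
P.~Tsyurmasto, J.~Gotoh, and S.~Uryasev.
Support vector classification with positive homogeneous risk functionals.
Research report, University of Florida, 2013.

\bibitem{Tuk}
J.~W. Tukey.
Mathematics and the picturing of data.
In \emph{Proceedings of the International Congress of Mathematicians}, volume~2, pages 523--531, 1975.

\bibitem{Tve}
H.~Tverberg.
A generalization of Radon's theorem.
\emph{Journal of the London Mathematical Society}, 41:123--128, 1966.

\bibitem{XCS}
L.~Xu, K.~Crammer, and D.~Schuurmans.
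Robust support vector machine training via convex outlier ablation.
In \emph{Proceedings of AAAI}, 2006.

\bibitem{YL}
Y.~You and J.~Liu.
Robustness quantification of tail-trimming effects for interval CVaR based nonlinear regression.
arXiv:2601.11420, 2026.

\bibitem{ZYL}
J.~Zhao, G.~Yu, and Y.~Liu.
Assessing robustness of classification using an angular breakdown point.
\emph{Annals of Statistics}, 46(6B):3362--3389, 2018.

\end{thebibliography}

\end{document}
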